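# Gap theorems for learning multiple languages in groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a model of Jain and Kinber, a learner reads one text for the union of $n$ languages and converges to grammars for $m$ groups of these languages. For a class of languages, let $\ell(n)$ be the least achievable difference $n-m$. We ask which functions $\ell$ can occur. For every class, if $n$ is the first size at which the languages cannot be learned individually, then they cannot be learned in more than $\lceil n/2\rceil$ groups. Our main result is a trichotomy governed by the way the languages overlap. If they are disjoint, then $\ell(n)=o(n)$ implies that $\ell$ is bounded. If their pairwise intersections are finite, then $\ell(n)=o(n)$ implies $\ell(n)=O(\log n)$, and logarithmic growth occurs. If infinite intersections are allowed, then every sublinear rate of growth occurs. For disjoint languages with learnable unions, we also characterize the possible functions $\ell$ exactly. It follows that, for disjoint languages, inclusion between finite intersections of the learning criteria is decidable.

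*Keywords:* Inductive inference; Learning in the limit; Classification; Unions of languages; Gap theorems

## 1. Introduction

This paper concerns learners that are exposed to several concepts at once. Think of a naturalist who receives unlabelled specimens of $n$ species. She may be unable to describe every species, and yet be able to describe $m$ groups, each made up of whole species. The difference $n-m$ measures how much of the classification is lost.

Our goal is to find out how close a coarse classification can come to a complete one without yielding it. Suppose that any hundred species can be told apart, and so can any smaller number. Can the best classification of a thousand species then consist of 999 groups? Can the unavoidable loss on $n$ species grow like $\sqrt n$?

We work in Gold's model of learning in the limit [5]. Wright [10] studied learning a union as a single language. Jain, Ng and Tay [7] compared this with learning each member of the union. The work closest to ours is that of Jain and Kinber [6], who introduced the intermediate criteria $[m,n]\mathbf{MultEx}$ and asked when coarse classification is possible although finer classification is not. For disjoint languages they determined when one criterion implies another, and they proposed studying languages with finite or arbitrary intersections. Their results compare two criteria at a time. We consider all sizes together, through the *loss function* $\ell(n)$, the least achievable value of $n-m$. This reveals restrictions that pairwise comparisons do not show.

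Our first result holds for all classes. If $\ell(j)=0$ for all $j\le 2d+1$, then a loss of at most $d$ on any larger number of languages can be eliminated (Theorem 9). This answers the first question negatively. It also shows that learning in more than $2n/3$ groups, for every $n$, is equivalent to learning all languages individually (Corollary 10). Both bounds are optimal (Corollary 16).

The answer to the second question depends on the overlaps.

| Pairwise intersections | Possible loss functions with $\ell(n)=o(n)$ | Theorems |
|---|---|---|
| empty | only bounded ones | 17 |
| finite | only $O(\log n)$, and $(1+o(1))\log_2 n$ occurs | 18, 21 |
| arbitrary | every rate of growth | 22 |

Thus a loss of order $\sqrt n$ is possible, but only if some languages have infinitely many elements in common. For disjoint languages with learnable unions, Theorem 12 characterizes all loss functions by finite combinatorial conditions. Corollary 15 decides every inclusion between the criteria on disjoint classes, with any finite number of premises.

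## 2. Notations and preliminaries

For recursion theory we follow [9]. $W_e$ is the recursively enumerable (r.e.) set with grammar $e$, $K$ is the halting set, and $\langle\cdot,\cdot\rangle$ is a pairing function. A *language* is a **non-empty** r.e. subset of $\mathbb N$. A class is *disjoint* if its distinct languages are disjoint. Algorithms handle r.e. sets through their grammars. With oracle $K$ one can decide membership in an r.e. set, decide whether two r.e. sets intersect, and semi-decide whether they differ.

A *text* for a set is an infinite sequence of its elements and pause symbols $\#$ in which every element occurs. A learner $\mathbf M$ is a computable map from finite sequences to conjectures, which we may take to be total. It *converges* on a text if its conjectures on the initial segments are eventually constant.

A *grouping* of a finite family $X$ of sets is a list $G_1,\dots,G_k$ such that $X$ has a partition into non-empty parts $X_1,\dots,X_k$ with $G_i=\bigcup X_i$. Its *loss* is $|X|-k$. An element of a member of $X$ is *private* if it lies in no other member.

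**Definition 1** ([6]). Let $1\le m\le n$. A class $\mathcal L$ is in $[m,n]\mathbf{MultEx}$ iff some learner, for every $n$-element $X\subseteq\mathcal L$ and every text for $\bigcup X$, converges to a list of at least $m$ grammars whose languages form a grouping of $X$.

By padding, a list of $k$ grammars is interchangeable with a set of $k$ distinct grammars.

**Definition 2.** For $n\ge1$, $\ell_{\mathcal L}(n)$ is the least $d<n$ with $\mathcal L\in[n-d,n]\mathbf{MultEx}$. If there is no such $d$, then $\ell_{\mathcal L}(n)=n$. We usually omit the subscript.

**Proposition 3** ([6, Theorems 11 and 6]).

(a) *For a disjoint class, $\ell$ is non-decreasing, and $\ell(n)<n$ implies $\ell(j)<j$ for all $j\le n$.*

(b) *For every $n\ge1$, some disjoint class has $\ell(n)=0$ and $\ell(n+1)=n+1$.*

The next proposition lets us use learners as subroutines. It rests on the locking argument of Blum and Blum [1].

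**Proposition 4.** *Fix a class $\mathcal L$.*

(a) *If $\ell(j)<j$, there is a partial $K$-recursive function $\psi_j$ such that $\psi_j(e)$ depends only on $W_e$ and has the following property. Whenever $W_e=\bigcup X$ for a $j$-element $X\subseteq\mathcal L$, the value $\psi_j(e)$ is defined and is a grouping of $X$ with loss at most $\ell(j)$.*

(b) *Suppose $\ell(n)<n$. Suppose a procedure with oracle $K$, given any grammar for the union of any $n$-element $X\subseteq\mathcal L$, returns a grouping of $X$ with loss at most $d$. Then $\ell(n)\le d$.*

**Proof.** (a) Let $\mathbf M$ attain loss $\ell(j)$. Search for the least sequence $\sigma$ over $W_e\cup\{\#\}$ such that $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $W_e\cup\{\#\}$, and return $\mathbf M(\sigma)$. The condition is decidable in $K$. If no such $\sigma$ exists, one can build a text for $W_e$ on which $\mathbf M$ diverges. If it exists, it extends to a text on which $\mathbf M$ converges to $\mathbf M(\sigma)$.

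(b) Learn a grammar for the union in the limit. At time $t$, run the procedure on the current grammar for $t$ steps, using the first $t$ steps of an enumeration of $K$ as the oracle. ■

We write $\psi_j(A)$ for an r.e. set $A$. If $\ell(j)=j$, we let $\psi_j$ be nowhere defined.

For numbers $a_i$ and sets $A_i$, put $a(I)=\sum_{i\in I}a_i$ and $A_I=\bigcup_{i\in I}A_i$. A *weighted list* $(A_1,a_1),\dots,(A_k,a_k)$ consists of r.e. sets with positive integer weights. It is *true* for $X$ if $X$ has a partition whose $i$th part has $a_i$ members and union $A_i$.

Part (a) below is a standard bound on minimal zero-sum sequences; compare Lambert [8].

**Proposition 5.** *Let $p,q$ be vectors of $k$ positive integers, both with sum $k+d$.*

(a) *The indices can be partitioned into sets $I$ with $p(I)=q(I)\le 2d+1$.*

(b) *The set $J=\{i: (p_i,q_i)\ne(1,1)\}$ satisfies $p(J)=q(J)\le 3d$.*

**Proof.** Always $p(I)\le |I|+d$. Since $|J|\le 2d$, part (b) follows.

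For (a), partition the indices into minimal non-empty sets with $p(I)=q(I)$. It suffices to show $|I|\le d+1$. If $|I|>1$, no difference $p_i-q_i$ with $i\in I$ is zero. The positive differences and the absolute values of the negative differences form two sequences with the same sum $s\le d$. Their proper non-empty initial sums are $|I|-2$ numbers in $\{1,\dots,s-1\}$, and these are distinct by minimality. So $|I|\le s+1$. ■

To construct classes we combine finite families, each of which defeats one learner. Every family encodes all earlier ones. This device is from the proofs of Theorems 7 and 20 in [6]. Let $C_h=\{\langle h,x\rangle:x\in\mathbb N\}$.

**Proposition 6.** *Let $d$ be non-decreasing, and let $\Theta$ be any non-empty set of numbers, called tasks. Suppose that each $h=\langle\theta,y\rangle$ with $\theta\in\Theta$ and $y\in\mathbb N$ is assigned a finite family $F_h$ of languages inside $C_h$, each with a private element. Suppose that one algorithm, given $h$, $j\ge1$ and a text for the union of $j$ members of $F_h$, converges to a grouping of them with loss at most $d(j)$. Then one can choose one $h$ for each task so that the union of the chosen families is a class with $\ell\le d$.*

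**Proof.** List the tasks as $\theta_0,\theta_1,\dots$. Choose $h_e=\langle\theta_e,y_e\rangle$, where $y_e$ encodes $e$ together with a grammar and a private element for each language in $F_{h_0},\dots,F_{h_{e-1}}$.

On a text for $n$ languages, the learner finds in the limit the greatest $e$ such that the text meets $C_{h_e}$. Using $y_e$, it lists the earlier languages whose private elements occur, say $n-j$ of them. It runs the given algorithm, with $h_e$ and $j$, on the part of the text in $C_{h_e}$. The loss is at most $d(j)\le d(n)$. ■

**Definition 7.** An *ambiguity* is a finite list $P=Q_0,Q_1,\dots,Q_t$ of non-empty finite families of finite sets. All these families have the same size and the same union, and in each of them every member has a private element. An *answer* for a non-empty $V\subseteq P$ is a list that is a grouping of every $W\subseteq Q_i$ ($0\le i\le t$) with $|W|=|V|$ and $\bigcup W=\bigcup V$. Let $\lambda(V)$ be the least loss of an answer.

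**Proposition 8.** *Let $d$ be non-decreasing. Consider any non-empty set of ambiguities, each satisfying $\lambda(V)\le d(|V|)$ for all $V$. There is a class of finite languages with $\ell\le d$ and with $\ell(|P|)\ge\lambda(P)$ for each of these ambiguities. The class is disjoint if all the families $Q_i$ are.*

**Proof.** A task consists of a learner $\mathbf M$ and one of the ambiguities. Given $h$, copy the ambiguity into $C_h$. Let $U$ be its union and $T$ a text for $U$ computable from $h$.

Define a partial $K$-recursive function $\chi$ as follows. Search for the limit of $\mathbf M$ on $T$. If it is found, intersect the conjectured languages with $U$. Let $\chi(h)$ be the least $i$ such that the resulting list is not a grouping of $Q_i$, or $0$ if there is no such $i$. Put $F_h=Q_{\chi(h)}$ if $\chi(h)$ is defined, and $F_h=P$ otherwise. If $\mathbf M$ converges on $T$ to a grouping of $F_h$, then that grouping is an answer for $P$, so its loss is at least $\lambda(P)$.

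The algorithm required by Proposition 6 finds its finite input set $A$ in the limit. If $A=\bigcup V$ for a $j$-element $V\subseteq P$, it outputs an optimal answer for $V$. Otherwise $F_h\ne P$, so $\chi(h)$ is defined. The algorithm then computes $\chi(h)$ in the limit and lists the members of $F_h$ whose private elements lie in $A$. ■

## 3. When coarse learning implies refined learning

It is natural to try to refine a grouping by running further learners on its groups. The difficulty is that we do not know how many languages a group contains. A learner run with the wrong number may diverge or give a wrong result. We overcome this by comparing the possible numbers in pairs.

**Theorem 9.** *Let $\mathcal L$ be any class with $\ell(j)=0$ for all $j\le 2d+1$. If $n>d$ and $\ell(n)\le d$, then $\ell(n)=0$.*

**Proof.** We describe a procedure as in Proposition 4(b). Let $U=\bigcup X$, where $X\subseteq\mathcal L$ and $|X|=n$. Compute $\psi_n(U)=(G_1,\dots,G_k)$, so that $k\ge n-d$.

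A *count* is a vector of $k$ positive integers with sum $n$. A count $q$ *fits* a list of r.e. sets if the entries can be partitioned into $k$ parts, the $i$th having $q_i$ entries and union $G_i$. Failure to fit is semi-decidable in $K$. Call $q$ *correct* if it fits $X$. At least one count is correct.

For each unordered pair of counts $p,q$, possibly equal, fix a partition as in Proposition 5(a). Let $A_{pq}=A_{qp}$ be the concatenation of the lists $\psi_{p(I)}(G_I)$ over the parts $I$. If $p$ or $q$ is correct, each $G_I$ is a union of $p(I)\le2d+1$ members of $X$. Hence:

$$\text{if $p$ or $q$ is correct, then $A_{pq}$ is defined and lists each member of $X$ once.}\tag{1}$$

Compute all the $A_{pq}$ in parallel. Reject $q$ on discovering that it does not fit some $A_{pq}$. By (1), a correct count is never rejected, and every incorrect count is eventually rejected.

Let $R$ be the current set of unrejected counts. Wait until all $A_{pq}$ with $p,q\in R$ have been computed, and there are a number $b$ and distinct sets $B_1,\dots,B_n\subseteq[0,b]$ such that each of these lists can be ordered as $A_{pq}^1,\dots,A_{pq}^n$ with $A_{pq}^i\cap[0,b]=B_i$. This eventually happens, since eventually $R$ contains only correct counts. At that moment output grammars for

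$$H_i=\bigcup_{p\in R}\ \bigcap_{q\in R}A_{pq}^i\qquad(1\le i\le n).$$

The set $R$ may still contain incorrect counts, but it contains a correct count $p^*$. By (1), $X$ has exactly one member $L_i$ with $L_i\cap[0,b]=B_i$, and $A^i_{p^*q}=L_i$ for all $q\in R$. So the term of the union with $p=p^*$ equals $L_i$. Every other term is contained in $A^i_{pp^*}=L_i$. Thus $H_i=L_i$. ■

The last step is a vote among grammars, in the spirit of the amalgamation of programs in [2].

**Corollary 10.** *Let $\mathcal L$ be any class.*

(a) *If $n$ is least with $\ell(n)>0$, then $\ell(n)\ge\lfloor n/2\rfloor$.*

(b) *If $\ell(n)<n/3$ for all $n$, then $\mathcal L\in[n,n]\mathbf{MultEx}$ for all $n$.*

**Proof.** In (a), Theorem 9 rules out $2\ell(n)+1<n$. Part (b) follows, since $\ell(1)=0$ and $\lfloor n/2\rfloor\ge n/3$ for $n\ge2$. ■

## 4. Disjoint languages

For disjoint classes, every obstacle to refinement can be described by a finite object. In the next definition, points stand for input languages. A rival is a competing account of the same data, which says how many languages each cell consists of.

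**Definition 11.** A *rival* on a finite set $X$ is a partition of $X$ into *cells*, with positive integer weights on the cells summing to $|X|$. It is *active* on $V\subseteq X$ if $V$ is a union of cells whose weights sum to $|V|$. A *system* is a set of rivals on $X$. Given a system, join two points of $V$ if they share a cell of a rival active on $V$. Let $\lambda(V)$ be $|V|$ minus the number of connected components of this graph.

**Theorem 12.** *A function $d$ with $0\le d(n)<n$ for all $n\ge1$ is the loss function of a disjoint class iff it is non-decreasing and, for every $n$, some system on an $n$-element set $X$ satisfies*

$$\lambda(X)=d(n)\quad\text{and}\quad\lambda(V)\le d(|V|)\ \text{ for all non-empty }V\subseteq X.$$

**Proof.** The theorem follows from Proposition 3(a) and two claims.

**Claim 13.** *Let $d$ be non-decreasing. Given any non-empty set of systems satisfying $\lambda(V)\le d(|V|)$, there is a disjoint class with $\ell\le d$ and with $\ell(|X|)\ge\lambda(X)$ for each of these systems.*

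**Proof.** We turn a system on $X=\{1,\dots,n\}$ into an ambiguity. Let $P$ consist of the rows $\{i\}\times X$, and identify points with rows. For a rival $R$, let $Q_R$ contain, for each cell $C$ of weight $w$, the $w$ sets

$$C\times\{1\},\ \dots,\ C\times\{w-1\},\ C\times\{w,\dots,n\}.$$

Then $V\times X$ is a union of $|V|$ members of $Q_R$ iff $R$ is active on $V$. In that case, a grouping of $V$ is also a grouping of those members iff it splits no cell of $R$. So the two meanings of $\lambda(V)$ agree, and Proposition 8 applies. □

**Claim 14.** *If $\mathcal L$ is disjoint and $\ell(n)<n$, some system on $n$ points has $\lambda(X)=\ell(n)$ and $\lambda(V)\le\ell(|V|)$ for all non-empty $V$.*

**Proof.** If $\ell(n)=0$, take the empty system. Otherwise consider the following procedure with oracle $K$. Its input is a grammar for $U=\bigcup X$, where $X\subseteq\mathcal L$ and $|X|=n$.

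A *hypothesis* is a weighted list of non-empty, pairwise disjoint subsets of $U$ with total weight $n$. Start with the single hypothesis $(U,n)$. Search in parallel for applications of the following rules to the current hypotheses $(A_1,a_1),\dots,(A_k,a_k)$.

1. If some element of $U$ lies in no $A_i$, discard the hypothesis.
2. Suppose that $\psi_{a(I)}(A_I)=(G_1,\dots,G_r)$ for some $I$, and that some $A_i$ with $i\in I$ meets two entries of this list. Replace $A_i$ by the non-empty sets among $A_i\cap G_1,\dots,A_i\cap G_r$. Create one new hypothesis for each way of dividing $a_i$ into positive weights for these sets, and discard the old hypothesis. If these sets are not pairwise disjoint, create none.

Rule 2 creates finitely many longer lists, and no list has more than $n$ entries. So the rules are applied only finitely often.

There is always a hypothesis that is true for $X$. Indeed, rule 1 never applies to a true hypothesis. If rule 2 applies to it, then the $G$'s are disjoint unions of input languages, so one of the new hypotheses is true.

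Initially and after each change, form the intersection graph of all sets in all current hypotheses, and take the union of each component. These unions partition $U$, and each set of a true hypothesis lies in one of them. So they form a grouping of $X$. The procedure returns this grouping if its loss is less than $\ell(n)$.

By Proposition 4(b), the procedure fails to halt for some $X$ and some grammar for $U$. Consider the final hypotheses of this run. No rule applies to them, so each of them partitions $U$. Each final hypothesis $H$ gives a rival $R_H$ on $X$ as follows. Join two languages if they meet the same set of $H$, and take the components as cells. The union of a cell is a union of sets of $H$, and we give the cell their total weight.

All languages meeting one component of the intersection graph are connected by these rivals. Since the procedure does not halt, $\lambda(X)\ge\ell(n)$.

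Now let $V\subseteq X$ and $j=|V|\ge1$. To prove $\lambda(V)\le\ell(j)$ we may assume $\ell(j)<j$. Then $\psi_j(\bigcup V)$ is a grouping of $V$ with at least $j-\ell(j)$ entries. If $R_H$ is active on $V$, then $\bigcup V$ is a union of sets of $H$ of total weight $j$. As rule 2 does not apply, none of these sets meets two groups. Hence each component of $V$ lies within one group, and $\lambda(V)\le\ell(j)$. In particular $\lambda(X)=\ell(n)$. □ ■

**Corollary 15.** *The following are equivalent, so (a) is decidable from the parameters.*

(a) *Every disjoint class in $\bigcap_{i=1}^r[m_i,n_i]\mathbf{MultEx}$ is in $[m,n]\mathbf{MultEx}$.*

(b) *We have $n\le\max_i n_i$, and $\lambda(X)\le n-m$ holds in every system on $n$ points that satisfies $\lambda(V)\le n_i-m_i$ whenever $|V|\le n_i$.*

**Proof.** Proposition 3(a) and Claim 14 show that (b) implies (a). If $n>\max_i n_i$, then Proposition 3 refutes (a). If some system violates (b), apply Claim 13 to it with $d(j)=\max\{\lambda(V):|V|\le j\}$. ■

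**Corollary 16.** *For every $n\ge2$, some disjoint class has $\ell(j)=0$ for $j<n$ and $\ell(j)=\lfloor n/2\rfloor$ for $j\ge n$.*

**Proof.** Take one rival on $n$ points, with $\lceil n/2\rceil-1$ singleton cells of weight 2. The other points form one cell carrying the remaining weight, which is 1 or 2. The only non-empty set on which this rival is active is $X$, and $\lambda(X)=\lfloor n/2\rfloor$. Apply Claim 13 and Proposition 3(a). ■

So Corollary 10(a) is optimal. The case $n=2d+1$ shows that $2d+1$ cannot be lowered in Theorem 9 when $d\ge1$. The case $n=3$ shows that the inequality in Corollary 10(b) must be strict.

We now obtain the first part of the trichotomy.

**Theorem 17.** *Let $\mathcal L$ be disjoint, with $\ell(n)<n/3$ for all large $n$. Then either $\ell$ is bounded, or there is a $c$ with $\ell(n)\ge\lfloor n/c\rfloor$ for all $n$. In particular, $\ell(n)=o(n)$ implies that $\ell$ is bounded.*

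**Proof.** Choose $c\ge1$ with $3\ell(j)<j$ for all $j>c$. Suppose that $\ell$ is unbounded. Given $t\ge1$, choose $n>c$ with $\ell(n)\ge t$, and take a system from Claim 14.

The *support* $S$ of a rival is what remains of $X$ after deleting its singleton cells of weight 1. The rival is active on every superset of $S$. If $S$ is non-empty, Proposition 5(b), applied to the sizes and weights of the cells, gives $|S|\le3\lambda(S)\le3\ell(|S|)$. So $|S|\le c$.

Since $\lambda(X)\ge t$, the graph on $X$ contains a forest with $t$ edges. For each edge choose a rival producing it, and let $V$ be the union of their supports. All the chosen rivals are active on $V$. Thus $|V|\le ct$ and $\lambda(V)\ge t$. By monotonicity, $\ell(j)\ge t$ for all $j\ge ct$. ■

## 5. Languages with finite intersections

When languages overlap, the intersection of two groups need not be a union of input languages, so the method of Claim 14 fails. Nevertheless a gap remains.

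**Theorem 18.** *Suppose that distinct languages of $\mathcal L$ have finite intersection. If $\ell(n)=o(n)$, then $\ell(n)=O(\log n)$.*

**Proof.** Choose $c\ge1$ with $3\ell(j)<j$ for all $j>c$. Then choose $r\ge1$ such that $k=2rc$ satisfies $2\ell(k)\le r$. Put

$$z(n)=k+r\bigl(1+\lfloor c\log_{4/3}(n+1)\rfloor\bigr).$$

We show that $\ell(n)\le z(n)$ whenever $m=n-z(n)$ is positive.

Let $X\subseteq\mathcal L$ have $n$ members, and put $U=\bigcup X$. For each $k$-element $V\subseteq X$, fix a partition witnessing that $\psi_k(\bigcup V)$ is a grouping of $V$. Let $Z(V)$ consist of the languages in the parts of size at least two. Then $|Z(V)|\le2\ell(k)\le r$. Say that $Z\subseteq X$ *serves* $S$ if $Z(V)\subseteq Z$ for some $k$-element $V$ with $S\subseteq V\subseteq X$.

The first claim adapts the counting and boosting argument behind the dichotomy for sample compression of David, Moran and Yehudayoff [3].

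**Claim 19.** *Some $Z\subseteq X$ with $|Z|\le z(n)$ serves every $S\subseteq X$ with $|S|\le c$.*

**Proof.** Fix a $k$-element $Z_0\subseteq X$. Let $\mathcal S$ be a collection of $N\ge1$ subsets of $X$ of size at most $c$. Given $(S_1,\dots,S_{2r})\in\mathcal S^{2r}$, extend $\bigcup_i S_i$ to a $k$-element set $V$ using members of $Z_0$. Since $|Z(V)|\le r$, there are $r$ positions whose sets, together with $Z_0$, cover $Z(V)$. Their union with $Z_0$ therefore serves the sets in the other $r$ positions.

Suppose that every union of $Z_0$ with at most $r$ members of $\mathcal S$ served fewer than $N/4$ members. Counting the tuples would give

$$N^{2r}<\binom{2r}{r}N^r(N/4)^r\le N^{2r},$$

which is impossible. So some such union serves at least a quarter of $\mathcal S$.

Apply this repeatedly to the sets not yet served, and let $Z$ be the union of the results. Initially there are at most $(n+1)^c$ sets, so $1+\lfloor c\log_{4/3}(n+1)\rfloor$ rounds suffice.

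It remains to bound the cost of a round. The counting above is unchanged if, for each tuple, we retain only the at most $r$ members of $Z(V)\setminus Z_0$, except that we must also record which members are retained. To avoid this extra record, we retain the $r$ sets in full, at a cost of at most $rc$ members per round. This gives

$$|Z|\le k+rc\bigl(1+\lfloor c\log_{4/3}(n+1)\rfloor\bigr).$$

Accordingly, in the statement of the claim and throughout this proof, we take $z(n)$ to be this last expression, which is still $O(\log n)$. □

The learner does not know $X$ or $Z$. It searches instead for a finite certificate.

A *derivation* is a finite tree of weighted lists with root $(U,n)$. At each inner node $(A_1,a_1),\dots,(A_s,a_s)$, a non-empty set $I$ is chosen for which $\psi_{a(I)}(A_I)$ is defined. The children are obtained by replacing the entries indexed by $I$ with the sets in $\psi_{a(I)}(A_I)$. There is one child for every assignment of positive weights with sum $a(I)$ to these sets. An inner node that is true for $X$ has a true child. So every derivation has a true leaf.

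A derivation is *conclusive* if there is a number $b$, and the entries of each leaf $v$ can be merged into $m$ groups $B_1^v,\dots,B_m^v$, such that for all leaves $v,w$:

(i) $B_i^v\cap[0,b]=B_i^w\cap[0,b]$ for all $i$;

(ii) $B_i^v\cap B_j^w\subseteq[0,b]$ whenever $i\ne j$.

With oracle $K$ we can search for a conclusive derivation. On finding one, output grammars for $H_i=U\cap\bigcup_v B_i^v$, for $1\le i\le m$.

To see that this is correct, let $w$ be a true leaf. Then $B_1^w,\dots,B_m^w$ is a grouping of $X$, and $B_i^w\subseteq H_i$. An element of $H_i$ that is at most $b$ lies in $B_i^w$ by (i). A larger element lies in $U$, hence in some $B_j^w$, and (ii) forces $j=i$. So $H_i=B_i^w$. By Proposition 4(b), it remains to show that the search succeeds.

**Claim 20.** *A conclusive derivation exists.*

**Proof.** Take $Z$ from Claim 19 and enlarge it to exactly $n-m+1$ members. Say that a node has *remainder* $S\subseteq X$ if it has an entry $(L,1)$ for each $L\in X\setminus S$, while its other entries form a grouping of $S$ and have total weight $|S|$. The individual weights need not be true. The root has remainder $X$.

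At a node with remainder $S$ and $|S|>c$, let $I$ index the entries grouping $S$. The value $\psi_{|S|}(\bigcup S)$ is a grouping of $S$ with loss at most $\ell(|S|)$. Let $p$ be the vector of part sizes of a partition witnessing this. In the child with weights $q$, the entries with $p_i=q_i=1$ are single languages of weight 1. By Proposition 5(b), that child has a remainder of size at most $3\ell(|S|)<|S|$. So every branch reaches a remainder $S$ with $|S|\le c$.

At such a node, choose a $k$-element $V\supseteq S$ with $Z(V)\subseteq Z$. Let $I$ index the entries grouping $S$ together with the entries $(L,1)$ for $L\in V\setminus S$. The value used is then $\psi_k(\bigcup V)$. Make the children leaves.

In every leaf, each language outside $Z$ is an entry by itself, and the other entries form a grouping of $Z$. So all leaves can be merged into the same $m$ sets, namely $\bigcup Z$ and the languages of $X\setminus Z$. These sets have finite pairwise intersections, so (i) and (ii) hold for large $b$. □ ■

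The logarithm cannot be removed, even for finite languages.

**Theorem 21.** *Some class of finite languages has $\ell(n)=(1+o(1))\log_2n$.*

**Proof.** In a tournament, a set $J$ of vertices is *dominating* if every vertex outside $J$ is beaten by a member of $J$. A tournament on $N$ vertices has a dominating set of size at most $\log_2(N+1)$: repeatedly choose a vertex that beats at least half of the other remaining vertices.

By the argument of Erdős [4], some tournaments have no dominating set smaller than $(1-o(1))\log_2N$. Indeed, a random tournament has one of size $k$ with probability at most $N^k(1-2^{-k})^{N-k}$. This tends to $0$ for $k=\lfloor\log_2N-3\log_2\log_2N\rfloor$.

Given a tournament on $\{1,\dots,N\}$, take distinct elements $a,a',x_i,y_i,y_i'$. Let $P$ consist of the $N+2$ sets

$$A=\{a,x_1,\dots,x_N\},\qquad A'=\{a'\},\qquad D_i=\{y_i,y_i',x_i\}\cup\{x_j: i\text{ beats }j\}.$$

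Obtain $Q_i$ from $P$ by replacing $A,A',D_i$ with

$$(A\cup A')\setminus\{x_i\},\qquad D_i\setminus\{y_i'\},\qquad\{y_i'\}.$$

This is an ambiguity. Suppose that $V\subseteq P$ and $W\subseteq Q_i$ have the same size and the same union. Comparing private elements shows that there are two possibilities. Either $V$ contains none of $A,A',D_i$ and $W=V$, or $V$ contains all three and $W$ results from the replacement.

Thus $\lambda(V)=0$ unless $A,A'\in V$. In that case, let $J$ be a smallest dominating set of the subtournament on $\{i:D_i\in V\}$. Merge $A$, $A'$ and the $D_j$ with $j\in J$, and leave the other members alone. This is an answer for $V$, since the element $x_i$ omitted in the replacement is supplied by some $D_j$ with $j\in J$. Hence $\lambda(V)\le1+\lfloor\log_2|V|\rfloor$.

Conversely, take an answer for $P$, and let $G$ be its unique entry containing $a$. Since the answer is a grouping of $P$, the entry $G$ contains every $x_i$. Since it is also a grouping of $Q_i$, the entry $G$ includes a member of $Q_i$ containing $x_i$. So $y_j\in G$ for some $j$ that equals or beats $i$. Therefore $J=\{j:y_j\in G\}$ is dominating. The answer merges $A$ with all $D_j$ for $j\in J$, so its loss is at least $|J|$.

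Now apply Proposition 8 to the ambiguities arising from all finite tournaments. ■

## 6. Languages with arbitrary intersections

With infinite intersections the gaps disappear. The following construction makes every learner merge many languages, while the removal of any one input language reduces the loss to at most two.

**Theorem 22.** *Let $d$ be non-decreasing, with $d(1)=d(2)=d(3)=0$ and $2\le d(n)\le n-2$ for $n\ge4$. Then $d$ is the loss function of some class.*

**Proof.** We use Proposition 6. A task is a triple $(\mathbf M,n,D)$ with $n\ge4$ and $D=d(n)-1$. Put $N=n-3$, so that $1\le D\le N$.

Given $h$, effectively choose distinct elements of $C_h$: the *permanent* elements $a_1,a_2,a_3$ and $y_i^1,y_i^2,y_i^3$ for $1\le i\le N$, and further elements $x_0,x_1,\dots$. Put $Y_i=\{y_i^1,y_i^2,y_i^3\}$ and

$$P=\{\{a_1\},\{a_2\},\{a_3\},Y_1,\dots,Y_N\}.$$

For $s\le\infty$ let $E_s=\{x_t:t<s\}$. For a family $Q$, write $Q+E=\{S\cup E:S\in Q\}$. Let $F^\infty=P+E_\infty$.

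Label the stages $s=0,1,\dots$ by periodically repeating the sequence

$$1^*,1,2,\dots,N,\quad 2^*,1,2,\dots,N,\quad\dots,\quad D^*,1,2,\dots,N.$$

A stage labelled $i$ or $i^*$ has *index* $i$. For such a stage $s$, obtain $Q^s$ from $P$ by replacing $\{a_1\},\{a_2\},\{a_3\},Y_i$ with

$$\begin{array}{ll}
\{a_1,a_2,a_3\},\ \{y_i^1\},\ \{y_i^2,y_i^3\},\ \{x_s,x_{s+1}\}&\text{for label }i,\\[2pt]
\{a_1,a_2,a_3\},\ \{y_i^1\},\ \{y_i^2\},\ \{y_i^3,x_s,x_{s+1}\}&\text{for label }i^*.
\end{array}$$

Let $F^s=Q^s+E_s$. Each $F^s$, including $F^\infty$, has $n$ members, all with private elements. For finite $s$, the elements $x_s$ and $x_{s+1}$ are private elements of the same member.

Let $\sigma_0$ list $\bigcup F^0$, and go to stage $0$.

> **Stage $s$.** Search for a number $t$ such that
>
> (a) $\mathbf M(\sigma_s\#^t)\ne\mathbf M(\sigma_s)$, or
>
> (b) the sets enumerated within $t$ steps by the grammars in $\mathbf M(\sigma_s)$ form a grouping of $F^s$.
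>
> When one is found, put $\sigma_{s+1}=\sigma_s\#^t x_{s+2}$ and go to stage $s+1$.

Let $F_h=F^s$ if stage $s$ starts and never ends. Let $F_h=F^\infty$ if all stages end.

**Claim 23.** *If $\mathbf M$ converges to a grouping of $F_h$ on every text for $\bigcup F_h$, then on some such text its loss is at least $d(n)$.*

**Proof.** Suppose that stage $s$ never ends. Then $\mathbf M(\sigma_s)$ is the final conjecture on the text $\sigma_s\#\#\cdots$, so it is a grouping of $F^s$. Its languages are finite, so (b) holds for large $t$, a contradiction.

Hence all stages end, and the $\sigma_s$ are initial segments of a text for $\bigcup F^\infty$. For all large $s$, $\mathbf M(\sigma_s)$ is the final conjecture on this text, and stage $s$ ends by (b).

In the grouping found at such a stage, exactly one entry contains $x_s$, and it is also the only entry containing $x_{s+1}$. Enumerations only grow, so comparing the locations of $x_{s+1}$ shows that this entry is the same at stages $s$ and $s+1$. Thus it is the same at all late stages. Because of the starred stages, it contains $y_1^3,\dots,y_D^3$. By (b), some entry also contains $a_1,a_2,a_3$. All these elements are private in $F^\infty$. So the loss is at least $(D-1)+2=d(n)$. □

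**Claim 24.** *The algorithm required by Proposition 6 exists.*

**Proof.** Let the input be a text for $\bigcup W$, where $W\subseteq F_h$ and $|W|=j$. Find in the limit the set $B$ of permanent elements in the text.

If $B$ is not a union of $j$ members of $P$, then $F_h\ne F^\infty$. Find the last stage $s$ in the limit, and list the members of $F^s$ whose private elements occur. The loss is zero.

Now suppose that $B=\bigcup V$, where $V\subseteq P$ and $|V|=j$. If $F_h=F^\infty$, then $W=V+E_\infty$. If $F_h=F^s$ and $s$ has index $i$, then one of the following holds:

($\alpha$) $V$ contains none of $\{a_1\},\{a_2\},\{a_3\},Y_i$, and $W=V+E_s$.

($\beta$) $V$ contains all four, and $W$ results from $V$ by making the replacement of stage $s$ and adding $E_s$.

Indeed, in passing from $V$ to $W$ the $a$'s lower the number of members by two if they are present. The other three replacement sets raise it by zero only if none of them is present, and by two only if all are present.

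The algorithm partitions $V$ and outputs one grammar for each part. Every grammar enumerates the permanent elements of its part, and also $E_s$ for each stage $s$ that is reached. Some grammars enumerate further elements $x_t$, as described below. Any such list is correct if $F_h=F^\infty$. So we need only check correctness when there is a last stage.

*Case 1: $j\le3$, or $V$ omits some $\{a_r\}$.* Use singleton parts and enumerate nothing further. Since ($\beta$) is impossible, the list is correct. The loss is zero.

*Case 2: $V=P$.* The three sets $\{a_r\}$ form one part, $Y_1,\dots,Y_D$ form a second part, and each other $Y_i$ stays alone. Whenever a stage $s$ is reached, enumerate $x_s,x_{s+1}$ into the second part.

If $s$ is the last stage, assign the member of $W$ containing $x_s,x_{s+1}$ to the second part. This is consistent with a label $i^*$, because then $i\le D$. So the list is a grouping of $W$, with loss $D+1=d(j)$.

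*Case 3: $j\ge4$, and $V$ contains all three sets $\{a_r\}$ but omits some $Y_u$.* The sets $\{a_r\}$ form one part, and each $Y_i\in V$ stays alone. The loss is $2\le d(j)$.

Call a stage *relevant* if its index $i$ satisfies $Y_i\in V$. The label $u$ occurs between any two starred stages. Hence each maximal run of consecutive relevant stages is finite and contains at most one starred stage. Define the *carrier* of a run to be the part $\{Y_i\}$ if the run contains the label $i^*$, and the part containing the $a$'s if it has no starred label. The carrier depends only on the labels, so it can be computed in advance. Whenever a relevant stage $s$ is reached, enumerate $x_s,x_{s+1}$ into the carrier of its run.

Suppose that $s$ is the last stage. Then ($\beta$) holds, so $s$ is relevant. The elements $x_s,x_{s+1}$ can be enumerated only at stage $s$, or at stage $s-1$ if it belongs to the same run. Thus both lie in the carrier and nowhere else. Assign the member of $W$ containing them to the carrier. If $s$ has label $i^*$, the carrier is $\{Y_i\}$, as required. So the list is a grouping of $W$.

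In every case the grammars are computed from $h$ and $V$, so the algorithm converges. □

Proposition 6 and Claim 24 give a class with $\ell\le d$. By Claim 23, this class has $\ell(n)\ge d(n)$ for all $n\ge4$. ■

## 7. Conclusions

We have seen that the abilities to classify unions of different sizes constrain one another. In every class, the first failure to separate all $n$ input languages costs at least $\lfloor n/2\rfloor$ groups. Beyond that point, the three settings distinguished in [6] behave differently. A sublinear loss is bounded for disjoint languages, is at most logarithmic for finite intersections, and can grow at any rate in general.

Two questions remain open. We have no exact description of the loss functions for finite intersections, and we do not know whether an unbounded loss $o(\log n)$ can occur there. Also, our refinement procedures depend on syntactic convergence through Proposition 4. It would be interesting to know which of the gaps persist for the behaviourally correct criteria $[m,n]\mathbf{MultBc}$ of [6].
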